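# A Short Proof of Finite Convergence of Parallel Regularized Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruszczyński's parallel decomposition method solves a multistage stochastic linear program by asynchronous tasks, one for each node of a finite scenario tree. We give a short, self-contained proof that it stops in finite time with an optimal policy or a correct report of infeasibility. As in the original theorem, the problem is bounded and lower cuts are available at the start. The tasks must keep running and obey two synchronization rules. One of these is only implicit in the original analysis, and we show that it cannot be dropped. The main observation is that a subproblem either takes a step of at least a fixed length or generates a cut that is tight for its model.

## 1 Introduction

This paper gives a simpler proof of the finite convergence theorem of Ruszczyński [9, Theorem 1], which concerns the following problem.

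Let $\mathcal N$ be a finite scenario tree with root $1$ and at least two nodes. Node $n$ has a predecessor $\pi(n)$, a set of successors $S(n)$ and a probability $\bar p_n>0$, with $\bar p_1=1$. Given $x_{\pi(1)}=x_0$, we want to

$$\text{minimize}\quad \sum_{n\in\mathcal N}\bar p_n c_n^*x_n \tag{1.1}$$

subject to

$$D_nx_{\pi(n)}+H_nx_n=b_n,\qquad x_n\ge 0,\qquad n\in\mathcal N. \tag{1.2}$$

The star denotes transposition. The problem may be infeasible, but we assume that it is *bounded*, meaning that its optimal value is not $-\infty$. A problem with several first-stage nodes splits into independent problems of this form.

Three lines of earlier work are relevant.

The first is decomposition by cuts [3,11], where termination comes from the finite number of basic dual solutions. Asamov and Powell [1] use this principle for a regularized sampling method. Their method has vanishing penalties, keeps its cuts and assumes relatively complete recourse, so their theorem does not cover the present one.

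The second is finite termination of the proximal point method on polyhedral functions [2,5,6,7]. We borrow the idea that such a function has sufficiently small subgradients only at its minimizers.

The third, and closest, is regularized decomposition, introduced for two stages in [8] and made multistage and asynchronous in [9]. The proof in [9] takes eleven lemmas and refers to the convergence theory of [8] to show that the regularizing points stop moving. There is also a journal version [10]. We have seen only its abstract, so our comparisons are with [9].

Our proof has four lemmas and differs from that of [9] in two ways. First, the optimality condition of a subproblem and the condition for generating a cut involve the same cone. Hence every short step generates a cut, and this replaces the appeal to [8]. Second, we show that the total work is finite under any schedule before considering whether the tasks make progress. It then remains only to exclude a deadlock.

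From [9] we keep the counting of cuts, the monotonicity of subproblem values and the substance of Lemmas 6 and 7, all proved again here. The only outside tools are the Karush–Kuhn–Tucker conditions, Farkas' lemma, Carathéodory's theorem and the closedness of finitely generated cones.

Section 2 introduces the subproblems, Section 3 treats their cuts, and Section 4 describes the tasks. Section 5 states the assumptions on their execution and proves the theorem.

## 2 Outline of the method

Put $p_{mn}=\bar p_m/\bar p_n$ for $m\in S(n)$. Let $f_n(y)$ be the optimal conditional cost of the subtree at $n$ when $x_{\pi(n)}=y$. Then $f_1(x_0)$ is the optimal value of (1.1)–(1.2), and

$$f_n(y)=\inf_x F_n(x,y),\qquad F_n(x,y)=c_n^*x+\sum_{m\in S(n)}p_{mn}f_m(x),$$

where we set $F_n(x,y)=+\infty$ unless $H_nx=b_n-D_ny$ and $x\ge0$.

The functions $f_m$ are approximated by *cuts*. An *objective cut* is an affine function. A *feasibility cut* is a linear inequality, which we regard as the function equal to $-\infty$ where it holds and $+\infty$ where it fails. In either case, a cut $\ell$ for node $m$ is *valid* if $\ell\le f_m$, and *exact at* $y$ if $\ell(y)=f_m(y)$.

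Each node stores cuts for its successors. It starts with finitely many valid cuts, including, as in [9], an objective cut for each successor. Together with boundedness this gives

$$f_n(y)>-\infty\ \text{ for } n\ne1 \text{ and all } y,\qquad f_1(x_0)>-\infty. \tag{2.1}$$

Given an *input* $y$ and a *regularizing point* $\xi_n$, the subproblem of a non-leaf node $n$ is

$$\begin{aligned}
\text{minimize}\quad&\tfrac12\|x-\xi_n\|^2+q^*z\\
\text{subject to}\quad&H_nx=b_n-D_ny,\quad x\ge0,\\
&\ell(x)\le v_m\quad\text{for each stored cut $\ell$ of each } m\in S(n).
\end{aligned}\tag{2.2}$$

Here $z=(x,(v_m)_{m\in S(n)})$ and $q=(c_n,(p_{mn})_{m\in S(n)})$.

If feasible, (2.2) has a unique solution $z_n$, with $x$-part $x_n$. Indeed, each $v_m$ must equal the largest stored cut of $m$ at $x$, and the remaining objective is strongly convex in $x$.

When the stored cuts are valid, (2.2) is a relaxation in the following sense:

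$$F_n(x,y)<\infty\ \Longrightarrow\ z=(x,(f_m(x))_m)\text{ is feasible and } q^*z=F_n(x,y). \tag{2.3}$$

At a leaf the quadratic term is omitted. The subproblem is then the linear program defining $f_n(y)$, which by (2.1) is solvable whenever it is feasible. For a leaf, $\xi_n$ simply denotes the latest solution $x_n$.

After solving (2.2), a node may *delete* any stored cuts, provided that an objective cut remains for each successor and the optimal value is unchanged. The value is $+\infty$ in the infeasible case. By uniqueness, deletion also preserves the solution. This rule includes the deletion of inactive cuts in [9]. The equations and the bounds $x\ge0$ are never deleted.

## 3 Cuts

Split each equation into two inequalities and write all constraints of the subproblem as

$$r_i(y)+g_i^*z\le0,$$

with $r_i$ affine. For a set $A$ of constraints, let $K_A=\{\sum_{i\in A}\lambda_ig_i:\lambda\ge0\}$.

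If the subproblem is feasible, the solver returns $z_n$ and an *active set* $A$ of constraints, tight at $z_n$, that satisfies the optimality condition

$$(\xi_n-x_n,0)-q\in K_A. \tag{3.1}$$

An objective cut is generated if and only if $-q\in K_A$. It is

$$\ell=\sum_{i\in A}\lambda_ir_i,\qquad\text{where}\quad \lambda\ge0,\quad \sum_{i\in A}\lambda_ig_i=-q. \tag{3.2}$$

If the subproblem is infeasible, the solver generates the feasibility cut

$$\sum_i\lambda_ir_i(\cdot)\le0,\qquad\text{where}\quad \lambda\ge0,\quad \sum_i\lambda_ig_i=0,\quad \sum_i\lambda_ir_i(y)>0. \tag{3.3}$$

A leaf therefore always generates a cut, because it has $\xi_n=x_n$ in (3.1).

The multipliers are taken to be *basic*. In (3.2), the vectors $g_i$ with $\lambda_i>0$ are linearly independent. In (3.3), they become independent on removing one of them, whose multiplier is $1$. Such choices exist by Farkas' lemma and Carathéodory's theorem. The active set solver of [9] is of this kind, with both halves of each active equation placed in $A$.

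**Lemma 1.** *The following statements hold for every node $n$.*

*(i) The cuts generated by $n$ are valid and belong to a finite set.*

*(ii) A cut $\ell$ generated with input $y$ satisfies $\ell(y)=q^*z_n$ if the subproblem is feasible, and $\ell(y)=+\infty$ otherwise.*

*(iii) There is $\delta_n>0$ such that a cut is generated whenever $\|x_n-\xi_n\|<\delta_n$.*

*Proof.* By induction from the leaves, the cuts stored at $n$ are valid and its constraints come from a finite set. Basic multipliers are determined by their support and, in (3.3), the distinguished index. So $n$ has only finitely many possible cuts.

If $z$ satisfies the constraints with input $y'$, then

$$\sum_i\lambda_ir_i(y')+\Big(\sum_i\lambda_ig_i\Big)^*z\le0.$$

For (3.3), this says that $y'$ satisfies the cut. For (3.2), it says that $\ell(y')\le q^*z$, with equality at $(y,z_n)$ because the constraints in $A$ are tight there. Taking $z$ from (2.3) proves validity. The equality case and the strict inequality in (3.3) give (ii).

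There are finitely many cones $K_A$, and each is closed. Choose $\delta_n>0$ smaller than the distance from $-q$ to every cone that does not contain it. By (3.1), $\operatorname{dist}(-q,K_A)\le\|x_n-\xi_n\|$, and (iii) follows. ∎

## 4 Tasks

Every node is served by a task, which we also call $n$. A non-leaf task owns two buffers, both initially empty.

**BOX(n)** holds $x_n$ or is empty. Only $n$ writes to it. The successors of $n$, for which it is the *input box*, read it without removing its contents and wait while it is empty. The input box of the root always holds $x_0$.

**PIPE(n)** carries cuts from the successors to $n$. Its capacity is finite and at least one. A sender waits while it is full.

A box *changes* when it is filled, emptied or given a different point. Writing the same point again is not a change. A reading is *fresh* if it is the reader's first, or if the box has changed since its previous reading.

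Each task is in mode 'go' or 'optimal'. A task is *settled* if it is in mode 'optimal' and has read its input box since that box last changed. In particular, a task with an empty input box is not settled.

The tasks start in mode 'go', with arbitrary $\xi_n$, and run concurrently as follows.

**Step 1.** Read $y$ from the input box. If PIPE(n) contains a cut, take one and store it. If the reading was fresh or a cut was taken, set the mode to 'go' and go to Step 2. Otherwise go to Step 3 if the mode is 'go', and repeat Step 1 if it is 'optimal'.

**Step 2.** Solve the subproblem and delete cuts. Write $x_n$ into BOX(n), or empty the box if the subproblem is infeasible. Put the generated cut, if any, into PIPE(π(n)). Go to Step 1.

**Step 3.** Test whether all successors are settled. If the test fails, go to Step 1. If it succeeds and $x_n\ne\xi_n$, set $\xi_n\leftarrow x_n$ and go to Step 2. Otherwise set the mode to 'optimal' and go to Step 1.

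A leaf owns no buffers, and at Step 3 it always turns 'optimal', even if it is infeasible. The root sends no cuts. It stops the method when its subproblem is infeasible or when it turns 'optimal'.

These three steps are Steps 1–4, 5–7 and 8–9 of the general task in [9]. The leaf and root tasks of [9] are the special cases just described, with the root understood to begin by solving its subproblem.

## 5 Convergence

We make three assumptions about the execution.

**(A1)** Unless the method stops, a task keeps running if, from some time on, its input box is nonempty and the pipe to which it sends (if any) is empty.

**(A2)** As seen by the predecessor, a fresh reading and the resulting switch to 'go' are one indivisible action.

**(A3)** After polling the successors, the test in Step 3 inspects PIPE(n) and fails if a cut is waiting there.

The first two express the progress and synchronization assumptions of [9]. Freshness has the meaning used in the proof of [9, Lemma 7]: a successor reacts to a change even if the box has since returned to an earlier value.

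Assumption (A3) is not listed in [9], but the same proof uses it when asserting that the successors' last cuts have been read. It holds automatically if the pipe inspection of Step 1 and the test are indivisible. Without it the theorem is false.

**Example.** Let the root have one variable $x\ge0$, zero cost and $\xi_1=0$. Let its only successor be a leaf with $f_2(x)=\max\{1-x,0\}$ and initial cut $0$. The root computes $x_1=0$ and then finds its pipe empty at Step 1. Before the root reaches Step 3, the leaf reads $0$, sends the cut $1-x$ and turns 'optimal'. Without (A3), the root stops at a policy of cost $1$, although the optimal value is $0$.

The first lemma below is a familiar invariant of termination detection (compare [4] and [9, Lemma 6]).

**Lemma 2.** *While $n$ is in mode 'optimal', its successors are settled and PIPE(n) is empty. Consequently, a settled task stays settled and sends nothing until its input box changes.*

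*Proof.* The second statement follows from the first by Step 1. The first is vacuous for leaves. Assume both for the successors of $n$.

Task $n$ turned 'optimal' after a successful test and has not changed BOX(n) since that test began. Its successors have therefore stayed settled and sent nothing since they were polled. The pipe, found empty after the polling, is still empty. ∎

**Lemma 3.** *Suppose that a non-leaf task $n$ with input $y$ passes the test, and let $z_n=(x_n,(v_m)_m)$ be its latest solution.*

*(i) We have $v_m=f_m(x_n)$ for all $m\in S(n)$. Hence $F_n(x_n,y)=q^*z_n$ is finite.*

*(ii) If $\|x_n-\xi_n\|<\delta_n$, then the latest solve generated a cut $\ell$ with $\ell(y)=F_n(x_n,y)=f_n(y)$.*

*Proof.* The latest solve used the present $y$ and $\xi_n$. It was feasible, since the successors are settled and so BOX(n) is nonempty. Part (ii) follows from (i) and Lemma 1, because

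$$F_n(x_n,y)=q^*z_n=\ell(y)\le f_n(y)\le F_n(x_n,y).$$

We prove (i) by induction from the leaves. Let $\tau$ be the time of the last change of BOX(n) before the test, and let $m\in S(n)$. Since $m$ was found settled, (A2) shows that after $\tau$ it read $x_n$, solved its subproblem and turned 'optimal'. Its latest solve sent a cut $\ell$ exact at $x_n$. For a leaf this follows from Lemma 1(ii). Otherwise it follows from part (ii) for $m$, since $x_m=\xi_m$.

By (A3), task $n$ took $\ell$ after $\tau$ and solved again. This solve returned the same $x_n$, with $v_m\ge\ell(x_n)=f_m(x_n)$. Later solves before the test also returned $x_n$. They could not lower $v_m$, because a cut attaining $v_m$ at $x_n$ survives each deletion. Finally, $v_m\le f_m(x_n)$ because all cuts are valid. ∎

**Lemma 4.** *Step 2 is executed only finitely many times in the whole tree.*

*Proof.* We first show, by induction from the root, that $\xi_n$ and BOX(n) change only finitely often at each non-leaf node. The input box of $n$ changes only finitely often, so from some time on its input $y$ is fixed. Write $F=F_n(\cdot,y)$.

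Suppose that $\xi_n$ then moves infinitely often, to points $\xi^1,\xi^2,\dots$. Consider the subproblem with regularizing point $\xi^k$ that was solved just before the move to $\xi^{k+1}$. Lemma 3(i) gives its optimal value, and (2.3) gives a feasible point with $x=\xi^k$. Comparing the two,

$$F(\xi^{k+1})+\tfrac12\|\xi^{k+1}-\xi^k\|^2\le F(\xi^k)<\infty. \tag{5.1}$$

By (2.1), $F$ is bounded below, so some move is shorter than $\delta_n$. By Lemma 3(ii), that move ends at a minimizer of $F$. The next move contradicts (5.1). Thus $\xi_n$ is eventually fixed.

With $y$ and $\xi_n$ fixed, the optimal value of (2.2) is unchanged by deletion and cannot decrease when a cut is added. By Lemma 1(i) it has finitely many possible values, so it is eventually constant. If it is $+\infty$, the box stays empty. Otherwise each new solution is feasible, and hence optimal, for the preceding subproblem as it stood after deletion. By uniqueness, $x_n$ no longer changes. This completes the induction.

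Every solve is caused by a fresh reading, a move of $\xi_n$ or an incoming cut. The first two causes occur finitely often. Leaves receive no cuts, and each solve sends at most one. Induction from the leaves now proves the lemma. ∎

**Theorem 1.** *Let problem (1.1)–(1.2) be bounded, let the initial cuts be as in Section 2, and assume (A1)–(A3). Then the method stops after a finite time. If the root stops at Step 2, the problem is infeasible. If it stops at Step 3, then $(\xi_n)_{n\in\mathcal N}$ is an optimal solution.*

*Proof.* Suppose that the method never stops. By Lemma 4, after some time no solve occurs and no buffer or mode changes. By (A1), the root keeps running, in mode 'go' and with a nonempty box. Let $n$ be a deepest non-leaf task with these three properties.

PIPE(n) is empty, since otherwise $n$ would take a cut. By (A1), all successors of $n$ keep running, so all of them have read the final $x_n$. The test of $n$ keeps failing, so some successor $m$ remains in mode 'go'. It is not a leaf, because a leaf would turn 'optimal'. By the choice of $n$, BOX(m) is therefore empty.

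Thus the last solve of $m$ was infeasible. It had input $x_n$, came after the last change of BOX(n), and sent a feasibility cut violated by $x_n$. As PIPE(n) is empty, $n$ took this cut and solved again, which must have changed BOX(n). This contradiction shows that the method stops.

If the root stops at Step 2, then $f_1(x_0)=+\infty$ by (2.3).

If it stops at Step 3, then all other tasks are settled, by Lemma 2 applied down the tree. Each non-leaf task turned 'optimal' with $x_n=\xi_n$ and with its present input $\xi_{\pi(n)}$, where $\xi_{\pi(1)}=x_0$. Lemma 3 shows that $\xi_n$ satisfies the constraints of node $n$ and that

$$f_n(\xi_{\pi(n)})=c_n^*\xi_n+\sum_{m\in S(n)}p_{mn}f_m(\xi_n), \tag{5.2}$$

with all terms finite. In particular, every leaf has a feasible subproblem, and its solution $\xi_n$ satisfies (5.2) too. Multiplying (5.2) by $\bar p_n$ and summing over $n$ gives

$$\sum_{n\in\mathcal N}\bar p_nc_n^*\xi_n=f_1(x_0).$$

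So the policy $(\xi_n)$ is feasible and optimal. ∎

## 6 Conclusions

Two observations shorten the proof.

- A sufficiently short regularized step generates a cut. If the test succeeds at such a step, the cut certifies optimality. This validates the stopping rule and also ends the motion of the regularizing points.
- The number of solves is finite without the progress assumption (A1). That assumption is needed only to exclude a deadlock, and the argument covers infeasible subproblems and finite pipes at the same time.

As in [9], inactive cuts may be deleted, and no nondegeneracy, complete recourse, compactness of feasible sets or uniform bound on delays is required.
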